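\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\Qs}{Q^{\star}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\ER}{\mathsf{ER}}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\Ne}{N_{\mathrm e}}
\newcommand{\Me}{M_{\mathrm e}}
\newcommand{\bphi}{\overline{\phi}}
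\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Sample-Communication Trade-off\\ for Federated Q-Learning with Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much communication $M$ agents need in order to learn the optimal Q-function of a $\gamma$-discounted Markov decision process faster than one agent can. Let $H=1/(1-\gamma)$. Salgia and Chi showed, for two families of step sizes, that federated Q-learning with $N$ samples per agent has no speedup unless it uses $\Omega(H/\log^2N)$ rounds. We replace this by tight bounds. For their class of algorithms with arbitrary step sizes, a linear speedup at accuracy $\eps$ takes order $H\min\{M,\log(H/\eps)\}$ rounds. Without minibatching it takes order $MH$ rounds once $\eps\le H/M$. We then consider all algorithms that form convex combinations of sample Bellman backups along a data-independent schedule, and determine their optimal error as a function of the numbers of samples, steps, rounds and uploads. In this larger class a linear speedup takes $\log\min\{\sqrt M,H/\eps\}/\log(1/\gamma)\pm O(H)$ rounds. The bounds match up to constants when the number of states is at most polynomial in the number of actions.
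\end{abstract}

\noindent\textbf{Keywords:} federated Q-learning, communication complexity, linear speedup, over-estimation

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In reinforcement learning (RL), an agent learns a policy from samples of an unknown environment, and often needs more samples than it can collect alone. Federated RL spreads the work over $M$ agents, who keep their data and exchange estimates through a server. The aim is a \emph{linear speedup}, in which each agent needs only a $1/M$ fraction of the samples, at a small cost in communication.

For Q-learning \cite{WD}, the basic limit on this cost is due to Salgia and Chi \cite[Theorem~1]{SC}; see also the account in \cite{book}. Let $H=1/(1-\gamma)$ be the effective horizon, and let each agent have $N$ samples per state-action pair. They consider Q-learning with intermittent averaging, under constant or rescaled linear step sizes. They show that with at most $cH/\log^2N$ rounds its error is at least $C_\gamma/(\sqrt N\log^3N)$, whatever the number of agents. This threshold does not depend on $M$, and it drops below one round as $N$ grows. Two questions remain.
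\begin{itemize}
\item \emph{The price of a given speedup:} how many rounds does a linear speedup need, and what error is attainable with fewer?
\item \emph{The role of the schedule:} can other step sizes, varying batches, partial participation or sample reuse lower this price?
\end{itemize}

\subsection{Main results}

We answer both questions in the synchronous setting of \cite{SC}, with state space $\cS$ and action space $\cA$. Table~\ref{tab} summarizes the consequences for linear speedup.
\begin{itemize}
\item \emph{A lower bound for all averaging algorithms.} We allow any data-independent scheme of convex combinations of sample Bellman backups. With $R$ rounds and $N$ backups per agent, the error is at least of order
\[
\gamma^R\min\Big\{H,\,H^2\sqrt{\tfrac{\log|\cA|}{N}}\Big\}+\min\Big\{H,\,H^2\sqrt{\tfrac{\log|\cA|}{MN}}\Big\}.
\]
Theorem~\ref{thm:lb} also accounts for sample reuse and for the total number of uploads. The case $R\le H$ gives the round lower bound of \cite{SC} for all step sizes, without either logarithmic loss.
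\item \emph{A stronger bound for a constant batch size.} For the class of \cite{SC}, a linear speedup needs order $H\min\{M,\log(H/\eps)\}$ rounds. With batch size one and $\eps\le H/M$, it needs order $MH$ rounds (Theorem~\ref{thm:lbB}).
\item \emph{Matching algorithms.} These limits are attained within the respective classes (Theorems~\ref{thm:ub} and~\ref{thm:ubB}). The one remaining gap is that the upper bounds have $\log(2|\cS||\cA|)$ where the lower bounds have $\log|\cA|$.
\end{itemize}
As in \cite{SC}, the lower bounds concern a class of algorithms. They are not information-theoretic (see Remark~\ref{rem:scope}).

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c}
\toprule
Class of algorithms & Necessary \cite{SC} & Necessary and sufficient (this work)\\
\midrule
Batch size one, $\eps\le H/M$ & $H/\log^2N$ & $\Theta(MH)$\\[3pt]
Any constant batch size & $H/\log^2N$ & $\Theta\big(H\min\{M,\log(H/\eps)\}\big)$\\[3pt]
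All averaging algorithms & not covered & $\log\min\{\sqrt M,H/\eps\}\big/\log(1/\gamma)$\\
\bottomrule
\end{tabular}
\caption{Rounds for a linear speedup at accuracy $\eps$. The middle column holds for two families of step sizes. The last column holds for all schedules, up to an additive $O(H)$. Sufficiency assumes $|\cS|\le|\cA|^{O(1)}$ and $M\log(H/\eps)\le H^3/\eps^2$.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Single-agent Q-learning.} Up to logarithmic factors, the minimax sample size per state-action pair is $H^3/\eps^2$ \cite{Azar}. Variance-reduced Q-learning attains it \cite{Wain}, while plain Q-learning needs $H^4/\eps^2$ \cite{Li}. The reason is over-estimation \cite{Hasselt}. Three of the four states of our hard instance are adapted from \cite{Li,SC}, as is the use of a deterministic state to control the effect of initialization. Our first algorithm is a schedule for phased Q-learning \cite{KS}. Our upper bounds rest on a one-step form of the total variance argument of \cite{Azar}.

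\paragraph{Federated Q-learning.} Khodadadian et al.\ \cite{Kho} proved a linear speedup. Woo, Joshi and Chi \cite{Woo} obtained $\widetilde O(H^5/(M\eps^2))$ samples per agent with batch size one, using $\widetilde O(MH)$ rounds when $M\gtrsim H$. We borrow their rule of averaging about every $1/(M\eta)$ updates at step size $\eta$. The algorithm \textsf{Fed-DVR-Q} of \cite{SC} uses variance reduction to reach $\widetilde O(H^3/(M\eps^2))$ samples in $O(H\log(H/\eps))$ rounds. Later work treats heterogeneous environments \cite{Wang}, average rewards \cite{Jiao} and adversarial agents \cite{MM}.

\paragraph{Accuracy-communication trade-offs.} Woodworth et al.\ \cite{Wood} describe parallel optimization algorithms by a graph of dependent oracle calls. Our class is in that spirit. We read its convex weights as transition probabilities, a device familiar from Gordon's averagers \cite{Gordon}. For policy evaluation, a single averaging step gives a linear speedup \cite{LO}. The insight that local over-estimation rules this out for Q-learning is from \cite{SC}.

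\section{Background and Problem Formulation}

\subsection{Markov decision processes}

A Markov decision process (MDP) has finite sets $\cS$ and $\cA$, a transition kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma$. A \emph{table} is a function on $\cS\times\cA$. For $f:\cS\to\mathbb R$ write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. The optimal Q-function is the unique table with $\Qs=r+\gamma P\Vs$, where $\Vs(s)=\max_a\Qs(s,a)$.

Throughout, $\gamma\in[1/2,1)$ and
\[
H=\frac1{1-\gamma},\qquad h=\lceil H\rceil\le 2H,\qquad L=\log(2|\cS||\cA|).
\]
Thus $0\le \Qs\le H$ and $1/4\le\gamma^H\le1/e$. The letters $c,C$ denote positive universal constants that may change from line to line.

\subsection{Performance measures}

A \emph{sample} $Z$ consists of independent draws $Z(s,a)\sim P(\cdot|s,a)$, one for each pair. The \emph{backup} of a table $X$ with the sample $Z$ is
\[
(\hT_ZX)(s,a)=r(s,a)+\gamma\max_{a'}X(Z(s,a),a').
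\]
Each of the $M$ agents has $N$ samples, and all $MN$ samples are independent. The error of an algorithm with output $\hQ$ is $\ER=\sup\E\|\hQ-\Qs\|_\infty$, with the supremum over all MDPs with the given $\cS,\cA,\gamma$. We measure communication by the number $R$ of rounds and by the total number $U$ of uploads over all agents. The quantity $\mathsf{CC}_{\mathsf{round}}$ of \cite{SC} is $U/M$, which equals $R$ when every agent takes part in every round.

\subsection{Intermittent-communication algorithm protocols}

We first recall the class of \cite[Algorithm~1]{SC}.

\begin{definition}\label{def:cb}
A \emph{constant-batch algorithm} has a batch size $B$, a number of updates $K$, step sizes $\eta_1,\dots,\eta_K\in[0,1]$ and a set of $R$ communication times that includes $K$. Starting from $Q_0^m=0$, agent $m$ uses fresh samples to compute
\[
Q^m_{k-1/2}=(1-\eta_k)Q^m_{k-1}+\frac{\eta_k}{B}\sum_{b=1}^B\hT_{Z^m_{k,b}}Q^m_{k-1}.
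\]
At a communication time $Q_k^m=\frac1M\sum_{m'}Q^{m'}_{k-1/2}$, and otherwise $Q_k^m=Q^m_{k-1/2}$. The output is the final average, and $N=BK$.
\end{definition}

The next class keeps only the convexity of these operations.

\begin{definition}\label{def:avg}
In an \emph{averaging algorithm}, the server and each agent keep a list of tables, initially containing only the zero table. Each step $t=1,\dots,T$ has two parts.
\begin{enumerate}
\item Each agent forms a convex combination $X$ of its tables, selects one of its own samples $Z$, and appends $\hT_ZX$ to its list.
\item Some agents make an upload, consisting of one or more convex combinations of their tables. These are then appended to all lists.
\end{enumerate}
The output is a convex combination of the server's tables. At most $R\ge1$ steps contain an upload, and there are at most $U\ge1$ uploads in total. The \emph{schedule}, meaning all weights, sample indices and upload decisions, may be random but does not depend on the samples or on $(P,r)$.
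\end{definition}

A constant-batch algorithm is an averaging algorithm with $T=N$ and $U=MR$, in which each update occupies $B$ steps. Definition~\ref{def:avg} also covers varying batch sizes, iterate averaging, target tables, uniform replay, gossip and client sampling.

Our lower bounds allow \emph{unbiased compression} in both classes. This means that an uploaded table $X$ may be replaced by a nonnegative random table whose conditional mean, given the samples, the schedule and all earlier messages, is $X$. Stochastic rounding is an example.

\section{Communication Complexity Lower Bound}

Define the effective numbers of samples and of agents, and an error profile, by
\[
\Ne=\min\Big\{N,\frac TH\Big\},\qquad
\Me=\min\Big\{M,1+\frac UH\Big\},\qquad
\phi(n)=\min\Big\{H,\sqrt{\frac{H^3\log|\cA|}{n}}\Big\}.
\]

\begin{theorem}\label{thm:lb}
Let $|\cS|\ge4$ and $|\cA|\ge2$. For all $M,N,T,R,U$, every averaging algorithm satisfies
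\[
\ER\ \ge\ c\,\big(\gamma^R\phi(\Ne)+\phi(\Me\Ne)\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lbB}
Let $|\cS|\ge4$ and $|\cA|\ge2$, and put $\bar R=R+h$. Every constant-batch algorithm satisfies $\ER\ge H\gamma^K$ and
\[
\ER\ \ge\ c\min\Bigg\{\frac{H^2}{\bar R},\ \sqrt{\frac{H^5\log|\cA|}{N\bar R}},\ \sqrt{\frac{H^4\log|\cA|}{MB\bar R}}\Bigg\}.
\]
\end{theorem}

For a constant-batch algorithm with $R\le H$, Theorem~\ref{thm:lb} gives $\ER\ge c\min\{H,H^2/\sqrt N\}$ for every $M$. This implies the round lower bound of \cite{SC}.

To describe larger $R$, note that by Theorem~\ref{thm:lb} a single agent needs $\Ne\gtrsim H^3\log|\cA|/\eps^2$ to reach a small error $\eps$. For an algorithm with $\ER\le\eps$ we therefore define the \emph{speedup} as
\[
\SU=\frac{H^3\log|\cA|}{\Ne\,\eps^2}.
\]
We call it \emph{linear} if $\SU\ge M/\kappa$ for a fixed $\kappa\ge1$. The implied constants in Table~\ref{tab} depend on $\kappa$.

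\begin{corollary}\label{cor}
Let $|\cS|\ge4$, $|\cA|\ge2$ and $\ER\le\eps\le cH$.
\begin{enumerate}
\item[(i)] Every averaging algorithm satisfies
\[
R\ge\frac{\log\min\{\sqrt{\SU},H/\eps\}}{\log(1/\gamma)}-CH
\qquad\text{and}\qquad U+H\ge cH\cdot\SU .
\]
\item[(ii)] Every constant-batch algorithm satisfies $R+H\ge c\min\{H^2/\eps,\ H\cdot\SU,\ K\cdot\SU/M\}$. If $\SU\ge M/\kappa$, then
\[
R+H\ge\frac c\kappa\,H\min\{M,\log(H/\eps)\}.
\]
If moreover $B=1$ and $\eps\le H/M$, then $R+H\ge cMH/\kappa$.
\end{enumerate}
\end{corollary}

The idea behind both theorems is as follows. If a table puts much of its weight on backups from only $d$ samples, then maximizing it over tied actions adds a bias of order $\phi(d)/H$. We trace the output backwards through a random chain of dependent backups. At most $R$ links of the chain pass between agents, and fewer than $H$ links span more than $T/H$ steps. So at least $H$ of the last $R+2h$ links are local and short. Together they create a bias of order $\phi(\Ne)$, which later backups can shrink only by a factor of order $\gamma^R$. With a constant batch size, an algorithm that communicates rarely must either keep making local links until the end, or give most of its weight to a few batches. The proofs are in Appendix~\ref{app:lb}.

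\begin{remark}[Bits]\label{rem:bits}
Suppose that each entry of an uploaded table costs at least one bit, as with the quantizer of \cite{SC}. Then agents send at least $|\cS||\cA|U/M$ bits on average. For constant-batch algorithms $U/M=R$, so each bound on $R$ above, multiplied by $|\cS||\cA|$, is a bound on the bits per agent. We make no claim on bits for compressors that use less than one bit per entry.
\end{remark}

\begin{remark}[Scope]\label{rem:scope}
Definition~\ref{def:avg} excludes negative weights, data-dependent weights, and weights that vary across the entries of a table. In particular \textsf{Fed-DVR-Q} subtracts backups, so it lies outside our class and outside the class of \cite[Theorem~1]{SC}.
\end{remark}

\section{Matching Algorithms}

We now show that each lower bound is attained in its own class.

\subsection{Algorithm description}

Both algorithms start from the zero table and run $\ell$ epochs. The epochs are numbered $i=\ell-1,\dots,1,0$ in order of execution, so epoch $0$ is the last.

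\subsubsection{Phased Q-learning with late communication}\label{sec:algA}

Given the budgets $N,T,R,U$, set $\ell=\lfloor T/(2h)\rfloor$, $i_0=\lfloor(R-1)/h\rfloor$ and
\[
B_i=\Big\lceil\frac{2^{-i/2}+2^{-|i-i_0|/2}}{40}\,\Ne\Big\rceil,\qquad
M_i=\Big\lceil\frac{2^{-i/2}}{16}\,\Me\Big\rceil .
\]
Epoch $i$ has $h$ phases. In a phase, each active agent backs up the current table with $B_i$ distinct samples, and the average of all these backups becomes the new table. Agents cycle through their samples. There are two kinds of phases.
\begin{itemize}
\item A phase is \emph{shared} if $M_i\ge2$ and it is one of the last $R-1$ phases. Agents $1,\dots,M_i$ are active, and each uploads its own average.
\item Every other phase is \emph{local}, and only agent $1$ is active.
\end{itemize}
All local phases precede all shared phases. Agent $1$ uploads its table once, after the last local phase. The output is the final table.

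\subsubsection{A constant-batch schedule}\label{sec:algB}

Fix $\eps\in(0,H/e]$, a batch size $B$ and a target speedup $M'\in[1,M]$. Set
\[
\ell=\lceil\log(H/\eps)\rceil,\quad n_0=\frac{H^3L}{M'\eps^2},\quad
\bar\eta_i=\min\Big\{1,\frac{2^{i/2}B}{n_0}\Big\},\quad
K_i=\Big\lceil\frac H{\bar\eta_i}\Big\rceil,\quad
\tau_i=\Big\lceil\frac{2^{i/2}}{M'\bar\eta_i}\Big\rceil .
\]
Epoch $i$ consists of $K_i$ updates of Definition~\ref{def:cb} with step size $\bar\eta_i$. With \emph{dense} communication, the agents average after every update. With \emph{sparse} communication, they average after every $\tau_i$-th update of epoch $i$ and after the very last update.

\subsection{Performance guarantees}

Let $\bphi(n)=\min\{H,\sqrt{H^3L/n}\}$, which is $\phi(n)$ with $L$ in place of $\log|\cA|$.

\begin{theorem}\label{thm:ub}
For all $M,N,T,R,U\ge1$, the algorithm of Section~\ref{sec:algA} is an averaging algorithm within these budgets, and
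\[
\ER\ \le\ C\big(\gamma^R\,\bphi(\Ne)+\bphi(\Me\Ne)+He^{-T/(4H)}\big).
\]
The last term can be dropped if $T\ge4H\log(2M)$.
\end{theorem}

\begin{theorem}\label{thm:ubB}
The schedule of Section~\ref{sec:algB} uses $N\le7Hn_0+2BH\ell$ samples per agent.
\begin{enumerate}
\item[(a)] With dense communication, $\ER\le18\eps$ and $R=N/B$.
\item[(b)] With sparse communication and $\eps\le H/M'$, $\ER\le18\eps$ and $R\le1+7M'H$.
\end{enumerate}
For $M'=M$ and $B=\lceil n_0/\ell\rceil$, one of the two gives $\ER\le18\eps$ with
\[
N\le\frac{9H^4L}{M\eps^2}+2H\ell,\qquad R\le9H\min\{M,\ell\}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:ub}. We note three consequences.

\paragraph{The optimal trade-off.} For $T\ge4H\log(2M)$, Theorems~\ref{thm:lb} and~\ref{thm:ub} determine the best error of an averaging algorithm up to a factor $C\sqrt{L/\log|\cA|}$. This factor is a constant when $|\cS|\le|\cA|^{O(1)}$. Take $\Ne\ge H^3L/(M\eps^2)$, $T\ge4H\log(H/\eps)$, $U=Mh$ and
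\[
R=1+\Big\lfloor\frac{\log\min\{\sqrt M,H/\eps\}}{\log(1/\gamma)}\Big\rfloor .
\]
Then the error is $O(\eps)$. So Corollary~\ref{cor}(i) has the correct leading constant, and $O(H)$ uploads per agent suffice on average. When $T\ge HN$ we have $\Ne=N$, so the class contains an algorithm with the minimax sample size. That algorithm has to store its samples.

\paragraph{Role of minibatching.} Theorem~\ref{thm:ubB} matches Corollary~\ref{cor}(ii) and completes Table~\ref{tab}. It also gives the whole trade-off at high accuracy. For fixed $M$, $|\cS|\le|\cA|^{O(1)}$ and $\eps\to0$, the best speedup with $R$ rounds is of order
\[
\min\{M,\,1+R/H\}\ \text{ with a constant batch size},\qquad
\min\{M,\,\gamma^{-2R}\}\ \text{ in the full class}.
\]
Thus no constant batch size, however large, attains the exponential gain per round.

\paragraph{Compression.} All tables lie in $[0,H]$, and all operations are nonexpansive in $\ell_\infty$. Stochastic rounding of the uploads to a grid of spacing at most $\eps/R$ therefore changes the output by at most $\eps$. So $O(\log(2RH/\eps))$ bits per entry suffice, and the bit bounds of Remark~\ref{rem:bits} for linear speedup are tight up to this factor.

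\section{Conclusion}

We have determined the number of rounds that federated Q-learning needs for a linear speedup, both for the class of \cite{SC} and for all averaging algorithms. For the latter class we have found the optimal error at every communication budget. We have not determined the exact dependence on $\log|\cS|$ when $|\cS|$ is superpolynomial in $|\cA|$. Extending the lower bounds to data-dependent schedules, such as event-triggered communication, would also need a new argument.

\appendix

\section{Proofs of Theorems~\ref{thm:lb} and~\ref{thm:lbB}}\label{app:lb}

We introduce a hard instance and reduce the error on it to a count of certain jumps of a random walk. Both theorems then follow by counting. The auxiliary results are proved in Appendix~\ref{app:aux}.

\subsection{The hard instance}

Let $\cA=\{1,\dots,A\}$ and $v=1/(1-\gamma^2)\in[H/2,H]$.
\begin{itemize}
\item State $0$, and every state beyond the first four, is absorbing with reward $0$.
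\item In state $1$, every action has reward $1$. It stays with probability $\gamma$ and otherwise moves to state $0$.
\item In state $2$, every action has reward $(1-\gamma)v$. Action $1$ stays, and the other actions move to state $1$.
\item In state $3$, action $1$ has reward $1$ and stays. The other actions have reward $0$ and move to state $0$.
\end{itemize}
The Bellman equation gives $\Qs(1,a)=\Qs(2,a)=v$ for all $a$, and $\Qs(3,1)=H$. State $1$ creates bias, but forgets it at rate $\gamma^2$. State $2$ is the new ingredient: its waiting action preserves that bias at rate $\gamma$.

\subsection{Notation and preliminary results}

The instance does not depend on the algorithm, so we condition on the schedule and treat it as deterministic. Unless stated otherwise, all tables refer to the run \emph{without} compression. Their entries lie in $[0,H]$, and those at state $3$ are deterministic. Put
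\[
E=\max\Big\{\max_a\E\hQ(2,a)-v,\ \ H-\hQ(3,1)\Big\}.
\]

\begin{lemma}\label{lem:comp}
With or without unbiased compression, the expected error on the hard instance is at least $E$.
\end{lemma}

\paragraph{The backward walk.} A \emph{node} $j=(m,t)$ stands for the backup made by agent $m$ at step $t$. Write $X_j$ for its argument, $Y_j$ for its result, and $i(j)$ for the index of its sample among all $MN$ samples. Add a node $\partial$ with $X_\partial=Y_\partial=0$. Composing convex combinations, without expanding any backup, gives deterministic probability vectors $W(j,\cdot)$ and $W_{\rm out}$ with
\[
X_j=\sum_{j'}W(j,j')Y_{j'},\qquad \hQ=\sum_{j'}W_{\rm out}(j')Y_{j'},\qquad W(\partial,\partial)=1.
\]
Let $I_0,I_1,\dots$ be the Markov chain with initial law $W_{\rm out}$ and kernel $W$. We write $\bP,\bE$ for its law, and $\bE_j$ when it starts at $j$. The symbol $\E$ refers to the samples. Definition~\ref{def:avg} gives the following property.
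\begin{equation}\label{eq:causal}
\begin{gathered}
\text{If }W((m,t),(m',t'))>0\text{, then }t'<t.\\
\text{If also }m'\ne m\text{, then agent }m'\text{ uploads at a step in }[t',t).
\end{gathered}
\end{equation}
The intervals $[t',t)$ of the successive jumps of the walk are disjoint.

\begin{proposition}\label{prop}
Let $d>0$ and $n\ge1$. For each node $j\neq\partial$, let $\cN(j)$ be a set of backups that together use at most $d$ distinct samples, and let $\cN(\partial)=\emptyset$. Call the jump $I_l\to I_{l+1}$ \emph{narrow} if $I_{l+1}\in\cN(I_l)\cup\{\partial\}$. Then
\[
E\ \ge\ 10^{-5}\,\gamma^n\,\frac{\phi(d)}H\ \bE\big[\text{number of narrow jumps among the first }n\big].
\]
\end{proposition}

The proposition rests on the next lemma, which measures the gain from one maximization. It needs only monotonicity of the earlier values, which is why samples may be reused.

\begin{lemma}\label{lem:gain}
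Let $\xi=(\xi_i^a)$ be a finite array of independent Bernoulli$(\gamma)$ variables, with $a\in\{1,\dots,A\}$ and $A\ge2$. Let $J$ be a set of at most $d$ indices $i$. There is a probability vector $\theta=\theta(\xi)$ on the actions such that, for every $i$ and every nondecreasing function $V=V(\xi)$ with values in $[0,H]$,
\[
\E\Big[\sum_a\theta_a\xi_i^aV\Big]\ \ge\ \gamma\,\E V+\frac{\phi(d)}{2352\,H}\,\one\{i\in J,\ \E V\ge H/4\}.
\]
\end{lemma}

\subsection{Main analysis}

We use repeatedly that $\gamma^h\ge1/16$.

\subsubsection{Proof of Theorem~\ref{thm:lb}}

Call a jump from $(m,t)$ to $(m',t')$ \emph{long} if $t-t'>T/H$. Every path of the walk has fewer than $H$ long jumps.

\paragraph{The first term.} Let $\cN(m,t)=\{(m,t'):0<t-t'\le T/H\}$. This set uses at most $\Ne$ samples. A jump that is not narrow is long or changes agent. By \eqref{eq:causal}, at most $R$ jumps change agent. So at least $H$ of the first $R+2h$ jumps are narrow, and Proposition~\ref{prop} gives $E\ge c\gamma^R\phi(\Ne)$.

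\paragraph{The second term.} Now let $\cN(m,t)$ consist of the nodes $(m',t')$ such that $W((m,t),(m',t'))>0$, $t-t'\le T/H$, and at most $U/H$ uploads occur in $[t',t)$. By \eqref{eq:causal}, every agent $m'\neq m$ that appears in this set uploads during the longest of these intervals. So at most $\Me$ agents appear, and the set uses at most $\Me\Ne$ samples. Fewer than $H$ jumps of a path pass over more than $U/H$ uploads. Hence at least $H$ of the first $3h$ jumps are narrow, and $E\ge c\phi(\Me\Ne)$.

Averaging the two bounds and applying Lemma~\ref{lem:comp} proves the theorem.\qed

\subsubsection{Proof of Theorem~\ref{thm:lbB}}

\paragraph{Step 1: small step sizes.} At state $3$ we have $H-\hQ(3,1)=H\prod_k(1-\eta_k/H)\ge H\gamma^K$, which is the first claim. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the same identity gives $E\ge H/256$ if $\sum_k\eta_k<4H$. This suffices, because $H^2/\bar R\le H$. Otherwise let $k_0$ be the largest index with $\sum_{k\ge k_0}\eta_k\ge4H$. This sum is at most $5H$.

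\paragraph{Step 2: the updates visited by the walk.} The table $Q_k^m$ gives total weight $\eta_{k'}\prod_{k'<k''\le k}(1-\eta_{k''})$ to the backups of update $k'$, summed over all agents. Hence the walk visits each update $k$ independently with probability $\eta_k$, in decreasing order.

Put $n=10h$. For $k\ge k_0$, let $\mathcal E_k$ be the event that fewer than $n$ updates larger than $k$ are visited. It is independent of the visits to updates $1,\dots,k$, and $\bP(\mathcal E_k)\ge1/2$ by Markov's inequality. If $\mathcal E_k$ holds and $k$ is visited, then $k$ is the update of some $I_l$ with $l<n$.

Cut $\{k_0,\dots,K\}$ after every communication time and after every multiple of $\lceil K/\bar R\rceil$. This gives at most $2\bar R$ intervals, which we call \emph{cells}. In each cell choose one update with the largest step size and call it the \emph{leader}. Either the leaders have total step size at least $3H$, or the other updates in the cells have total step size at least $H$.

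\paragraph{Step 3: the leaders have total step size at least $3H$.} Let $\cN(j)$ consist of all agents' backups in the $\lfloor4\bar R/H\rfloor$ most recent leaders before the update of $j$, or in all earlier leaders if there are fewer. It uses at most $4MB\bar R/H$ samples.

By Step 2, the expected number of $l<n$ for which $I_l$ lies in a leader is at least $3H/2$. Discarding $l=0$, in expectation at least $H$ of the first $n$ jumps land in a leader. If such a jump, from update $k$ to update $k'$, is not narrow, then $[k',k)$ contains more than $4\bar R/H$ leaders. There are at most $2\bar R$ leaders, so a path has at most $H/2$ jumps of this kind. Proposition~\ref{prop} gives
\[
E\ge c\,\phi(MB\bar R/H)=c\min\Big\{H,\sqrt{H^4\log|\cA|/(MB\bar R)}\Big\}.
\]

\paragraph{Step 4: the other updates have total step size at least $H$.} Let $\cN(j)$ consist of the same agent's backups in the earlier updates of the cell of $j$, and let it be empty if $j$ lies in no cell. It uses at most $B(\lceil K/\bar R\rceil-1)\le N/\bar R$ samples. By \eqref{eq:causal}, every jump within a cell is narrow. Let $\nu_D$ be the number of visits to the cell $D$, so that $(\nu_D-1)_+$ jumps stay within $D$. The event that such a jump starts at update $k$ is independent of $\mathcal E_k$. Hence the expected number of narrow jumps among the first $n$ is at least $\frac12\sum_D\bE(\nu_D-1)_+$.

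Order the step sizes of $D$ as $\eta_{(1)}\ge\eta_{(2)}\ge\cdots$, and put $y_D=\sum_{k\ge2}\eta_{(k)}$. Counting all visits except the first in this order gives
\begin{align*}
\bE(\nu_D-1)_+&=\sum_{k\ge2}\eta_{(k)}\Big(1-\prod_{k'<k}(1-\eta_{(k')})\Big)\\
&\ge\sum_{k\ge2}\eta_{(k)}\big(1-e^{-(\eta_{(2)}+\dots+\eta_{(k)})}\big)\ \ge\ \int_0^{y_D}(1-e^{-x})\,dx=:f(y_D).
\end{align*}
The function $f$ is increasing and convex, with $f(0)=0$ and $f(y)\ge y^2/3$ on $[0,1]$. Since $\sum_Dy_D\ge H$ and there are at most $2\bar R$ cells, Jensen's inequality gives $\sum_Df(y_D)\ge2\bar Rf(H/(2\bar R))\ge H^2/(6\bar R)$. Proposition~\ref{prop} now yields
\[
E\ge c\,\frac H{\bar R}\,\phi(N/\bar R)=c\min\Big\{H^2/\bar R,\sqrt{H^5\log|\cA|/(N\bar R)}\Big\}.
\]
In each case Lemma~\ref{lem:comp} completes the proof.\qed

\subsubsection{Proof of Corollary~\ref{cor}}

We have $\phi(\Ne)=\eps\min\{H/\eps,\sqrt{\SU}\}$ and $1/\log(1/\gamma)\le H$. So the first term of Theorem~\ref{thm:lb} gives the bound on $R$ in (i). If $\eps/H$ is below a small constant, the second term forces $\Me\ge c\,\SU$, which gives the bound on $U$.

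For a constant-batch algorithm, $\SU=H^4\log|\cA|/(N\eps^2)$. Solving each of the three alternatives of Theorem~\ref{thm:lbB} for $\bar R$ gives the first claim of (ii). The second follows because $H\gamma^K\le\eps$ implies $K\ge\frac H2\log(H/\eps)$, and $H^2/\eps\ge H\log(H/\eps)$. If $B=1$ and $\eps\le H/M$, then both $H^2/\eps$ and $K\cdot\SU/M=H^4\log|\cA|/(M\eps^2)$ are at least $MH$.\qed

\subsection{Proofs of auxiliary results}\label{app:aux}

\subsubsection{Proof of Lemma~\ref{lem:comp}}

Run the algorithm with and without compression on the same samples, and let $\widetilde X$ and $X$ be corresponding tables. By induction, $\E[\widetilde X\mid\text{samples}]\ge X$ entrywise. Indeed, convex combinations and unbiased compression preserve this inequality. Backups preserve it by Jensen's inequality, since $\hT_Z$ is convex and monotone. So the expected output at state $2$ can only increase under compression.

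A nonnegative variable with mean zero vanishes. Thus, in the compressed run, the entries at state $0$ and at $(3,a)$ for $a\ge2$ remain zero almost surely. A backup then acts on the entry $(3,1)$ by the affine map $x\mapsto1+\gamma x$. So compression does not change the mean of that entry. The two facts give the claim.\qed

\subsubsection{Proof of Lemma~\ref{lem:gain}}

Put $\beta=\min\{1,\sqrt{H\log A/(192d)}\}\ge\phi(d)/(14H)$, and define
\[
\omega_a=\prod_{i\in J}\big(1+\beta(\xi_i^a-\gamma)\big)>0,\qquad \theta_a=\frac{\omega_a}{\sum_{a'}\omega_{a'}}.
\]

\paragraph{Step 1: $\theta$ is rarely concentrated.} The $\omega_a$ are independent with mean one, and
\[
\E\omega_a^2\le e^{\beta^2d/H}\le A^{1/192}\le1+A/192 .
\]
Split the actions into two groups with sizes in $[A/3,2A/3]$. By Chebyshev's inequality, the sum of $\omega_a$ over a group differs from its mean by more than half that mean with probability at most $1/16$. So on an event $\mathcal G$ of probability at least $7/8$, the two sums are within a factor $6$ of each other. On $\mathcal G$ we have $\max_a\theta_a\le6/7$, and hence $\sum_a\theta_a(1-\theta_a)\ge1/7$.

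\paragraph{Step 2: decoupling $\theta$ from $V$.} Fix $i$, and let $\E_i$ integrate over $(\xi_i^a)_a$ only. Let $\theta_a^0$ and $\theta_a^1$ be the values of $\theta_a$ when $\xi_i^a$ is set to $0$ and to $1$. Harris' inequality \cite{Harris} states that a nonincreasing and a nondecreasing function of independent Bernoulli variables have nonpositive covariance. As functions of $(\xi_i^{a'})_{a'\ne a}$, the quantity $\theta_a^0$ is nonincreasing and $V$ is nondecreasing. Therefore
\[
\E_i[\theta_a(1-\xi_i^a)V]\le\frac1H\,\E_i[\theta_a^0]\;\E_i[V\mid\xi_i^a=0]\le\frac1H\,\E_i[\theta_a^0]\;\E_iV .
\]
Sum over $a$, using $\sum_a\theta_a=1$ and $\E_i[\theta_a-\theta_a^0]=\gamma\,\E_i[\theta_a^1-\theta_a^0]$. This gives
\begin{equation}\label{eq:dec}
\E_i\Big[\sum_a\theta_a\xi_i^aV\Big]\ge(\E_iV)\Big(\gamma+\frac\gamma H\sum_a\E_i[\theta_a^1-\theta_a^0]\Big).
\end{equation}
Since $\theta_a^1\ge\theta_a^0$, the lemma follows when its indicator is zero.

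\paragraph{Step 3: the gain.} Let $i\in J$ and $\E V\ge H/4$. Changing $\xi_i^a$ from $1$ to $0$ multiplies $\omega_a$ by $1-\beta/(1+\beta/H)$. Together with $\theta_a^0\le\theta_a\le\theta_a^1$, this gives
\[
\theta_a^1-\theta_a^0=\frac{\beta}{1+\beta/H}\,\theta_a^1(1-\theta_a^0)\ge\frac{2\beta}3\,\theta_a(1-\theta_a).
\]
By Step 1 and $\gamma\ge1/2$, the expectation of the right side of \eqref{eq:dec} exceeds $\gamma\,\E V$ by at least
\[
\frac{\beta}{21H}\,\E[\one_{\mathcal G}\,\E_iV]\ge\frac\beta{21H}\Big(\E V-\frac H8\Big)\ge\frac\beta{168}\ge\frac{\phi(d)}{2352H}.
\]
This proves the lemma.\qed

\subsubsection{Proof of Proposition~\ref{prop}}

\paragraph{Step 1: a recursion at state $1$.} Let $\xi_i^a$ indicate that sample $i$ maps $(1,a)$ to state $1$. Put $V_j=\max_aX_j(1,a)$ and $u_j=\E V_j$. All tables vanish at state $0$, so
\[
X_j(1,a)=\sum_{j'\ne\partial}W(j,j')\big(1+\gamma\,\xi^a_{i(j')}V_{j'}\big).
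\]
By induction on the step, each $V_j$ is a nondecreasing function of $\xi$. Define $g_j$ by
\begin{equation}\label{eq:rec}
u_j=1-W(j,\partial)+\gamma^2\sum_{j'}W(j,j')u_{j'}+g_j ,
\end{equation}
and let $\cB=\{j:u_j<H/4\}$. Note that $\partial\in\cB$ and $g_\partial=0$. Apply Lemma~\ref{lem:gain} with $J$ the set of samples used by $\cN(j)$, and use $V_j\ge\sum_a\theta_aX_j(1,a)$. With $\varrho=\phi(d)/(4704H)\le1$, this gives $g_j\ge\varrho\,W(j,\cN(j)\setminus\cB)\ge0$. Hence
\begin{equation}\label{eq:narrow}
\varrho\;\bP(I_l\to I_{l+1}\text{ is narrow})\le\bE g_{I_l}+\bP(I_{l+1}\in\cB).
\end{equation}
Subtracting $v=1+\gamma^2v$ from \eqref{eq:rec} and iterating, we get $u_j=v+b_j-\delta_j$, where
\[
b_j=\bE_j\sum_{k\ge0}\gamma^{2k}g_{I_k}\ge0,\qquad
\delta_j=\bE_j\sum_{k\ge0}\gamma^{2k}\one\{I_{k+1}=\partial\}\ge0 .
\]
Here $b_j$ is the accumulated over-estimation and $\delta_j$ is the deficit left by the initialization.

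\paragraph{Step 2: state $3$ controls the deficit.} Let $p_l=\bP(I_l=\partial)$. Unrolling the backups gives $\hQ(3,1)=\sum_{l\ge0}\gamma^l(1-p_l)$, so $\sum_l\gamma^lp_l\le E$. Therefore
\begin{equation}\label{eq:def}
\bE\delta_{I_l}=\sum_{k\ge0}\gamma^{2k}p_{l+k+1}\le\gamma^{-l-1}E .
\end{equation}
If $j\in\cB$, then $\delta_j\ge v-u_j>H/4$. Markov's inequality gives
\begin{equation}\label{eq:bad}
\sum_{l=1}^n\bP(I_l\in\cB)\le\frac{4E}H\sum_{l=1}^n\gamma^{-l-1}\le8\gamma^{-n}E .
\end{equation}

\paragraph{Step 3: state $2$ controls the over-estimation.} For every node $j$,
\begin{align*}
Y_j(2,1)&=(1-\gamma)v\,\one\{j\ne\partial\}+\gamma\max_aX_j(2,a),\\
Y_j(2,2)&=(1-\gamma)v\,\one\{j\ne\partial\}+\gamma V_j .
\end{align*}
Fix $l\ge0$. Unroll these relations along the walk, bounding each maximum from below by choosing action $1$ at $I_0,\dots,I_{l-1}$ and action $2$ at $I_l$. Since $(1-\gamma)v\le1$,
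\begin{align*}
v+E\ \ge\ \max_a\E\hQ(2,a)&\ge(1-\gamma)v\sum_{k=0}^l\gamma^k(1-p_k)+\gamma^{l+1}\bE u_{I_l}\\
&\ge v-E+\gamma^{l+1}\big(\bE b_{I_l}-\bE\delta_{I_l}\big).
\end{align*}
With \eqref{eq:def}, this shows that $\bE b_{I_l}\le3\gamma^{-l-1}E$.

\paragraph{Step 4: summation.} We have $\bE g_{I_l}=\bE b_{I_l}-\gamma^2\bE b_{I_{l+1}}$ and $(1-\gamma^2)H\le2$. Thus
\[
\sum_{l=0}^{n-1}\bE g_{I_l}\le\bE b_{I_0}+(1-\gamma^2)\sum_{l=1}^{n-1}\bE b_{I_l}\le9\gamma^{-n}E .
\]
Sum \eqref{eq:narrow} over $l<n$ and use \eqref{eq:bad}. The expected number of narrow jumps among the first $n$ is then at most $17\gamma^{-n}E/\varrho$. As $17\cdot4704<10^5$, the proposition follows.\qed

\section{Analysis of the Algorithms}\label{app:ub}

We check the budgets first and then bound the errors. We use $\sum_{i\ge0}2^{-i/2}<3.5$ and $\sum_{i\ge0}2^{-|i-i_0|/2}<6$.

\subsection{Establishing the sample and communication bounds}

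\paragraph{Theorem~\ref{thm:ub}.} Clearly $B_i\le N$ and $M_i\le M$, and there are at most $R$ rounds. The number of steps is $h\sum_iB_i\le h\ell+2H\cdot10\Ne/40\le T$. If no phase is shared, there is at most one upload. Otherwise $\Me>16$, and $M_i\le2^{-i/2}\Me/8$ whenever $M_i\ge2$. The number of uploads is then at most
\[
1+\tfrac78H\Me\le H(\Me-1)\le U .
\]

\paragraph{Theorem~\ref{thm:ubB}.} Since $K_i\le2H/\bar\eta_i\le2H(1+2^{-i/2}n_0/B)$, we have $K\le2H\ell+7Hn_0/B$. This gives the bound on $N=BK$. Sparse communication uses at most $1+\sum_iK_i/\tau_i\le1+7M'H$ rounds.

Now let $M'=M$ and $B=\lceil n_0/\ell\rceil$. Then $N\le9Hn_0+2H\ell$ and $K\le9H\ell$. If $M\ge\ell$, use dense communication. If $M<\ell$, then $M\le\log(H/\eps)\le H/\eps$, so part (b) applies.

\subsection{Establishing the error guarantees}

Consider a \emph{segment} of an uncompressed averaging algorithm with a deterministic schedule. It begins with finitely many \emph{starting tables} with entries in $[0,H]$, which may depend on the samples in any way. Each table $X$ of the segment is a convex combination of starting tables and of backups made in the segment. Let $w_z(X)$ be the total weight that $X$ gives to those backups of the segment that use sample $z$. Define $\alpha(X)$ by setting $\alpha=1$ on starting tables, setting $\alpha(\hT_ZX)=\gamma\alpha(X)$, and extending linearly to convex combinations.

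\begin{lemma}\label{lem:seg}
Suppose that each starting table $Q$ has $\E\|Q-\Qs\|_\infty\le\Delta$. Let $X$ be a table of the segment, and let $\mu_2,\mu_\infty>0$. Suppose that $X$, and the argument of every backup in the segment, satisfy $\sum_zw_z^2\le\mu_2$ and $\max_zw_z\le\mu_\infty$. Then
\[
\E\|X-\Qs\|_\infty\le\alpha(X)\Delta+\min\big\{H,\ 4\sqrt{H^3L\mu_2}+2H^2L\mu_\infty\big\}.
\]
If $\mu_2=\mu_\infty=1/n$, the last term is at most $6\bphi(n)$.
\end{lemma}

\paragraph{Proof of the error bound in Theorem~\ref{thm:ub}.} Split each epoch into a local and a shared segment, omitting empty ones. A segment of $k$ phases has $\alpha=\gamma^k$. If each of its phases averages $n$ samples, Lemma~\ref{lem:seg} applies with $\mu_2=\mu_\infty=1/n$. Hence the final error is at most $H\gamma^{h\ell}\le eHe^{-T/(4H)}$ plus a sum of terms $6\gamma^{k'}\bphi(n)$, one per segment, where $k'$ is the number of later phases. There are two kinds of segments in epoch $i$.
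\begin{itemize}
\item The segment is shared, or $M_i=1$. Then $n=M_iB_i\ge2^{-i}\Me\Ne/640$ and $k'\ge ih$. Its term is at most $Ce^{-i}2^{i/2}\,\bphi(\Me\Ne)$.
\item The segment is local and $M_i\ge2$. Then $i\ge i_0$ and $k'\ge\max\{R-1,ih\}\ge R-1+(i-i_0-1)_+h$. Also $n=B_i\ge2^{-(i-i_0)/2}\Ne/40$. Its term is at most $C\gamma^Re^{-(i-i_0)}2^{(i-i_0)/4}\,\bphi(\Ne)$.
\end{itemize}
Both geometric series converge, which proves the bound. Finally, if $x=T/H\ge4\log(2M)$, then
\[
He^{-x/4}\le\frac{He^{-x/8}}{\sqrt{2M}}\le\frac{CH}{\sqrt{Mx}}\le C\,\bphi(\Me\Ne),
\]
because $\Me\Ne\le Mx$ and $HL\ge1$.\qed

\paragraph{Proof of the error bounds in Theorem~\ref{thm:ubB}.} Treat epoch $i$ as a segment whose starting tables are the agents' current tables. At its end, $\alpha=(1-\bar\eta_i/H)^{K_i}\le1/e$. A sample of this epoch that has passed through an averaging step has weight at most $\bar\eta_i/(BM)\le2^{i/2}/(M'n_0)$.

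With dense communication this covers all samples. Since $\sum_zw_z\le1$, we can take $\mu_2=\mu_\infty=2^{i/2}/(M'n_0)$. The epoch then adds an error of at most $6\cdot2^{i/4}\eps$.

With sparse communication, an iterate $Q_k^m$ also involves at most $(\tau_i-1)B$ samples of the epoch that have not yet been averaged. Each has weight at most $\bar\eta_i/B$. Thus
\[
\max_zw_z\le\frac{2^{i/2}}{n_0},\qquad
\sum_zw_z^2\le\frac{\bar\eta_i}{BM'}+\frac{(\tau_i-1)\bar\eta_i^2}{B}\le\frac{2^{i+1}}{M'n_0}.
\]
As $\eps\le H/M'$, the epoch adds at most $4\sqrt2\cdot2^{i/2}\eps+2\cdot2^{i/2}M'\eps^2/H\le8\cdot2^{i/2}\eps$.

In both cases $\ER\le He^{-\ell}+8\eps\sum_{i\ge0}(\sqrt2/e)^i\le18\eps$.\qed

\subsection{Proof of Lemma~\ref{lem:seg}}

The error never exceeds $H$. Put $\lambda=2\sqrt{L\mu_2/H}$. If $\lambda>1/(2H)$, then $4\sqrt{H^3L\mu_2}>H$ and the bound is trivial. So assume that $\lambda\le1/(2H)$.

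\paragraph{Step 1: a potential that absorbs the variance.} The function $\psi(x)=2Hx-x^2$ is increasing and concave on $[0,H]$, with $\psi(0)=0$. Put $\Psi(s)=\psi(\Vs(s))\in[0,H^2]$, and let $\sigma^2(s,a)$ be the variance of $\Vs$ under $P(\cdot|s,a)$. Then $P\Psi+\sigma^2=\psi(P\Vs)$. Since $\gamma P\Vs(s,a)\le\Vs(s)$, concavity gives
\begin{equation}\label{eq:pot}
\gamma P\Psi(s,a)+\gamma\sigma^2(s,a)\le\psi(\gamma P\Vs(s,a))\le\Psi(s).
\end{equation}
Let $F^\pm=\lambda\Psi\pm\Vs$. For the sample $Z$ with index $z$, let $\zeta_z^\pm(s,a)=F^\pm(Z(s,a))-PF^\pm(s,a)$. Each $F^\pm$ is a $2$-Lipschitz function of $\Vs$. So $\zeta_z^\pm(s,a)$ has mean zero, absolute value at most $2H$, and variance at most $4\sigma^2(s,a)$.

\paragraph{Step 2: a pathwise recursion.} For a table $X$ put
\[
e(X)=\max_{s,a}\big\{|X-\Qs|(s,a)-\lambda\Psi(s)\big\}.
\]
Then $|\max_aX(s,a)-\Vs(s)|\le e(X)+\lambda\Psi(s)$ for all $s$. For a backup with sample $z$, this and \eqref{eq:pot} give
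\begin{align*}
\pm(\hT_ZX-\Qs)(s,a)&\le\gamma e(X)+\gamma\zeta_z^\pm(s,a)+\gamma\lambda P\Psi(s,a)\\
&\le\gamma e(X)+\gamma\zeta_z^\pm(s,a)+\lambda\Psi(s)-\gamma\lambda\sigma^2(s,a).
\end{align*}
Since $P\Psi\ge0$, inequality \eqref{eq:pot} also shows that a starting table $Q$ satisfies
\[
\pm(Q-\Qs)(s,a)\le\|Q-\Qs\|_\infty+\lambda\Psi(s)-\gamma\lambda\sigma^2(s,a).
\]
Let $X$ give weights $W_Q$ to the starting tables and weights $W_j$ to backups with arguments $X_j$. Averaging the last two displays gives
\begin{equation}\label{eq:path}
e(X)\le\sum_QW_Q\|Q-\Qs\|_\infty+\gamma\sum_jW_je(X_j)+\gamma\,\Xi(X),
\end{equation}
where $\Xi(X)=\max_{s,a,\pm}\big\{\sum_zw_z(X)\zeta_z^\pm(s,a)-\lambda\sigma^2(s,a)\big\}$.

\paragraph{Step 3: the noise term.} The weights $w_z(X)$ are deterministic, and the variables $\zeta_z^\pm(s,a)$ are independent across $z$. Let $\vartheta=(4\mu_2/\lambda+2H\mu_\infty)^{-1}$. For any table that satisfies the weight bounds, $|\vartheta w_z\zeta_z^\pm|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get for each $(s,a)$ and each sign
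\[
\E\exp\Big(\vartheta\sum_zw_z\zeta_z^\pm\Big)\le\exp(4\vartheta^2\mu_2\sigma^2)\le\exp(\vartheta\lambda\sigma^2).
\]
So $\E e^{\vartheta\Xi(X)}\le2|\cS||\cA|$, and Jensen's inequality gives $\E\,\Xi(X)\le L/\vartheta$.

Since $\gamma H+\gamma\le H$, induction in \eqref{eq:path} yields $\E e(X)\le\alpha(X)\Delta+HL/\vartheta$. Therefore
\[
\E\|X-\Qs\|_\infty\le\alpha(X)\Delta+\lambda H^2+\frac{4HL\mu_2}\lambda+2H^2L\mu_\infty ,
\]
which is the stated bound by the choice of $\lambda$. For the last claim of the lemma, put $x=\sqrt{H^3L/n}$ and note that $\min\{H,4x+2x^2/H\}\le6\min\{H,x\}$.\qed

\end{document}
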